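# Understanding Rounding for Graph Neural Networks: Class Information in the Last Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacked graph convolutions (GC) shrink the differences between nodes exponentially fast, and finite precision has been held responsible for erasing what remains. We determine what an infinitely deep stack computes on the Heterophilous Stochastic Block Model (HSBM) when each layer is rounded to the nearest multiple of $2^{-b}$. Firstly, for almost every heterophily pattern, all nodes of a class end up storing exactly the same number. Up to a common offset, these numbers follow an explicit integer recursion with one variable per class. The average degree need only be superlogarithmic in the number of nodes and polynomial in $b$. Secondly, the features collapse if a majority vote among the classes always reaches consensus, and they never collapse if a lattice generated by the pattern has no short vector. Finally, rounding can yield exact recovery at every large depth. For two symmetric classes with homophily ratio $\mathcal H$, a single random channel achieves this with limiting probability $1$ for almost every $\mathcal H\notin[\frac14,\frac34]$, and exactly $\frac12$ for almost every other $\mathcal H$.

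## 1. Introduction

Graph Neural Networks (GNNs) build node representations by repeated averaging over neighborhoods. As depth grows, these representations converge to a common value, which is known as over-smoothing (Li et al., 2018; Oono & Suzuki, 2020). Block models have made the effect of depth on classification quantitative (Wu et al., 2023; Baranwal, 2026). If the stationary component is removed from the convolution, two classes can be recovered exactly after $O(\log n)$ layers, and several classes partially (R. Wang et al., 2024; Chen et al., 2026). These analyses assume exact arithmetic.

J. Wang et al. (2024) introduced the HSBM to study general multi-class heterophily patterns. They argued that a non-singular pattern retains separability at every depth, and attributed the eventual loss of accuracy to limited precision. In their experiments, accuracy falls after 22, 50 and 60 layers in three floating-point formats. Rounding is not part of their model, however, and work on quantized GNNs treats it as an error to be reduced (Tailor et al., 2021). Once the differences between nodes are as small as the last bit, rounding is a strong nonlinearity. We therefore ask: *what does graph convolution compute after it has run out of precision?*

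Rounding can sustain limit cycles in stable linear filters (Parker & Hess, 1971). Rounded averaging on a graph is the granular DeGroot dynamics of Amir et al. (2021), who study robust learning on graphs of subexponential growth and note that two levels give majority dynamics. Exact averaging (Becchetti et al., 2017) and majority-type rules (Cruciani et al., 2019) can each reveal communities. A rounded GC passes from the first kind of dynamics to the second, which suggests a further question: *for which heterophily patterns does class information survive this passage?*

To our knowledge, neither question has been studied. Our results are as follows.

1. **The infinite-depth output.** For almost every pattern, the rounded network eventually agrees, at every node and every later layer, with an integer recursion started from the class means. The sampled graph and the feature noise affect only a common offset (Theorem 1).
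2. **The role of the pattern.** Majority dynamics on the classes gives a criterion for collapse, and a shortest-vector condition gives a criterion for survival (Theorem 2). Neither non-singularity nor the distance between neighborhood distributions decides the outcome.
3. **Exact recovery at unbounded depth.** For a family containing both homophilous and heterophilous patterns, boundedly many channels recover all classes at all large depths, with no centering or normalization. For two symmetric classes we obtain the exact limiting probability (Theorem 3).

The main difficulty is high precision. With average degree $D$, the first neighborhood averages fluctuate by about $2^b/\sqrt D$ grid steps, so direct concentration requires $D\gg4^b$. Our proof requires $D\ge b^{12}$. It adapts the principle that round-off errors of non-resonant linear maps are asymptotically independent and uniform (Vladimirov, 2015; Guihéneuf, 2016), which was established for matrices of fixed dimension, to a random operator of growing dimension.

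## 2. Preliminaries

**Notations.** There are $n$ nodes and $c\ge2$ classes $\mathcal C_k$, $k\in[c]=\{1,\dots,c\}$. Node $i$ has class $k(i)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the maximum norm, and $\operatorname{osc}(\zeta)=\max_k\zeta_k-\min_k\zeta_k$. Entrywise rounding to a nearest integer is $\lfloor\cdot\rceil$, with ties broken arbitrarily. The margin $\operatorname{mar}(y)$ is the least distance from an entry of $y$ to $\mathbb Z+\frac12$.

**Heterophilous Stochastic Block Models.** We use the HSBM without topological noise. Labels are independent, with probabilities $\eta_k>0$. The heterophily pattern is a $c\times c$ stochastic matrix $M$, whose row $m_k$ is the neighborhood distribution of class $k$. Given the labels, the adjacency entries are independent, with
$$\mathbb P(a_{ij}=1)=\frac{\bar D_kM_{kt}}{\eta_tn}\qquad(i\in\mathcal C_k,\ j\in\mathcal C_t).$$
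When these probabilities are symmetric, our proofs also cover the undirected model. The rows of $X\in\mathbb R^{n\times d}$ are independent $\mathcal N(\mu_{k(i)},\sigma^2I)$ vectors. The means are nonzero, orthogonal and of equal length, and form the rows of $\mu\in\mathbb R^{c\times d}$.

**Graph Convolution.** A GC operation multiplies by $P$, the adjacency matrix $A$ with each row divided by its sum.

## 3. Rounded Graph Convolution

We consider a randomly initialized linear layer followed by GC operations, whose outputs are stored on a grid of step $h=2^{-b}$. A *channel* has a weight vector $w\sim\mathcal N(0,I_d)$, independent of the data. In units of $h$, it evolves by
$$y^0=Xw/h,\qquad z^l=\lfloor y^l\rceil,\qquad y^{l+1}=Pz^l+p^{l+1}.\tag{1}$$
Here $p^l$ is an arbitrary accumulation error with $|p^l|_\infty\le D^{-1/2}$, possibly zero. Thus (1) describes fixed-point storage with a wider accumulator. It also describes floating-point storage once the inputs have been shifted into a single interval $[2^e,2^{e+1})$.

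**Assumptions.** All limits are taken as $n\to\infty$.

**Assumption 1.** *The parameters $c,d,\eta,\mu,M$ and $\sigma>0$ are fixed, $M$ has positive entries, $\bar D_k\asymp D$ for all $k$, and $\log n\ll D\ll n$.*

**Assumption 2.** *$b\to\infty$ and $b\le D^{1/12}$.*

Rounding is sensitive to arithmetic coincidences in $M$, which we exclude as follows. Let $\rho<1$ be the largest modulus of an eigenvalue of $M$ other than $1$.

**Definition 1.** *A pattern $M$ is* non-resonant *if it is diagonalizable and:*

*(a) It has an eigenpair $Mv=\nu v$ with $|\nu|=\rho>0$ such that no $v_k$ lies in the $\mathbb Q$-span of $\{\nu^{-j}v_t:j\ge1,\ t\in[c]\}$.*

*(b) There are $\kappa_0,\tau>0$ such that, for all $k$ and $\zeta\in\mathbb Z^c$, the number $m_k\cdot\zeta$ is not in $\mathbb Z+\frac12$, and is either an integer or at distance at least $\kappa_0\operatorname{osc}(\zeta)^{-\tau}$ from $\mathbb Z$.*

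*It is* generic *if, in addition, the numbers $\nu^jv_k$ ($j\ge0$, $k\in[c]$) are linearly independent over $\mathbb Q$.*

The weaker notion admits two structured families. The *permutation family* is
$$M=\lambda S+\frac{1-\lambda}{c}\mathbf 1\mathbf 1^T,\qquad 0<\lambda<1,\tag{2}$$
where $S$ is a permutation matrix. The case $S=I$ is the usual homophilous block model. The *cyclic family*, used in the experiments of J. Wang et al. (2024), has five classes indexed modulo $5$, with $M_{kk}=a$, $M_{k,k+1}=2a$ and all other entries $\frac13-a$.

**Proposition 1.** *Lebesgue-almost every pattern is generic. The permutation and cyclic families are non-resonant for almost every value of their parameter.*

## 4. Theoretical Results

We first describe an integer recursion on the classes, and then show that it governs the network. The proofs are in Appendix A.

### 4.1 Setting up the Class-Level Baseline

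If each class held one integer and every neighborhood had exactly its expected composition, a rounded GC would act by
$$F:\mathbb Z^c\to\mathbb Z^c,\qquad F(\zeta)=\lfloor M\zeta\rceil.$$
On indicator vectors, $F$ is the weighted majority rule $\operatorname{Maj}(U)=\{k:\sum_{t\in U}M_{kt}>\frac12\}$.

**Definition 2.** *A pattern is* collapsing *if iterating $\operatorname{Maj}$ from any $U\subseteq[c]$ leads to $\emptyset$ or $[c]$. It is* persistent *if*
$$|M\zeta|_\infty>\tfrac12\qquad\text{for all }\zeta\in\mathbb Z^c\setminus\{0\}.$$
*A pattern that is neither is* mixed.

**Proposition 2.** *Suppose that no $m_k\cdot\zeta$ with $\zeta\in\mathbb Z^c$ lies in $\mathbb Z+\frac12$. Then every orbit of $F$ is eventually periodic, and:*

1. *Every orbit reaches a constant vector if and only if $M$ is collapsing.*
2. *No orbit of a non-constant vector reaches a constant vector if and only if $M$ is persistent.*

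Persistence is the integer counterpart of non-singularity. In exact arithmetic a nonzero difference must not be mapped to zero, while here it must not be mapped to something that rounds to zero.

### 4.2 Impact of Rounding on Deep Graph Convolution

Set
$$L=\Big\lceil\frac{b}{\log_2(1/\rho)}\Big\rceil,\qquad L_*=L+\Big\lceil\frac{2\log n}{\log D}\Big\rceil.$$
At depth $L$, the class differences in exact arithmetic are of the order of one grid step.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold with probability $1-o(1)$.*

1. *If $M$ is non-resonant, there are a layer $l_1\le L$ and a non-constant $\zeta\in\mathbb Z^c$ such that $z_i^l=F^{l-l_1}(\zeta)_{k(i)}$ for every node $i$ and every $l\ge L_*$.*
2. *If $M$ is generic, there is an integer $m$ such that*
$$z_i^l=F^l\big(\lfloor\mu w/h\rceil\big)_{k(i)}+m\qquad\text{for every node $i$ and every }l\ge L_*.$$

These are exact equalities, although the network can differ from the recursion by exponentially many grid steps in its early layers. The proof follows the within-class spread, which is about $\rho^l2^b/\sqrt D$ grid steps at layer $l\ge1$. While the spread is large, rounding errors cancel within each class. While it is of order one, they do not cancel, but each layer exposes a fractional part that is nearly independent of the preceding ones. Once it is small, each class occupies essentially one grid point, and the remaining outliers die out.

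### 4.3 Impact of the Heterophily Pattern

A channel *collapses* if $z^l$ is constant for all large $l$. It *survives* if, for all large $l$, the vector $z^l$ is constant on each class but not constant overall.

**Theorem 2.** *Let $M$ be non-resonant. Under Assumptions 1 and 2, with probability $1-o(1)$ a channel either collapses or survives. Moreover:*

1. *If $M$ is collapsing, the channel collapses with probability $1-o(1)$.*
2. *If $M$ is persistent, the channel survives with probability $1-o(1)$.*
3. *If $M$ is not collapsing, there is a deterministic weight vector for which the channel survives with probability $1-o(1)$.*

For a persistent pattern, rounding therefore prevents over-smoothing. The exact features converge to a constant, whereas the rounded features keep some classes at least one grid step apart, with no variation inside any class.

### 4.4 Impact of Multiple Channels

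Take $N$ independent channels, with $N$ fixed. They achieve *permanent exact recovery* if, at every sufficiently large depth, two nodes have the same feature vector exactly when they have the same class. At each such depth the nearest-centroid rule, which is a linear classifier, makes no error.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold in the family (2), for every $S$ and almost every $\lambda$.*

1. *If $\lambda>\frac12$, permanent exact recovery has probability at least $1-\binom c2\big(1-1/\binom c2\big)^N-o(1)$.*
2. *If $c=2$ and $\lambda<\frac12$, its probability tends to $1-2^{-N}$.*
3. *If $c$ is odd and $\lambda<\frac1{c+1}$, all channels collapse with probability $1-o(1)$.*

For two classes, $\lambda=|2\mathcal H-1|$, where $\mathcal H=M_{11}$ is the homophily ratio. Part 2 comes from a conservation law: $F$ preserves $\zeta_1+\zeta_2$, and two integers with an odd sum cannot be equal. An arbitrarily weak two-class signal thus survives in half of the channels, while a weak three-class signal survives in none.

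## 5. Examples

We classify two families by hand, ignoring the null set of parameters at which ties occur.

**Two Classes.** Let $q_1=M_{12}$ and $q_2=M_{21}$. The gap $g=\zeta_1-\zeta_2$ evolves by
$$f(g)=g-\lfloor q_1g\rceil-\lfloor q_2g\rceil.$$
If $q_1$ and $q_2$ lie on opposite sides of $\frac12$, then $f(1)=0$ and the pattern is collapsing. Suppose that both are below $\frac12$, so that $f(1)=1$. If both exceed $\frac14$, then $f(2)=0$ and the pattern is mixed. Otherwise $f(2),f(3)\ge1$ and $f(g)>g/4-1$, so it is persistent. Replacing each $q_k$ by $1-q_k$ negates $f$, which covers the remaining case.

In particular, patterns near $(q_1,q_2)=(0.01,0.51)$ collapse and patterns near $(0.24,0.49)$ persist, although $|m_1-m_2|$ is almost twice as large for the former.

**The Cyclic Family.** Here the classification is:

| $a$ | $(0,\frac1{12})$ | $(\frac1{12},\frac16)$ | $(\frac16,\frac5{18})$ | $(\frac5{18},\frac13)$ |
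|---|---|---|---|---|
| Pattern | mixed | collapsing | mixed | persistent |

For $|U|=2$, row $k$ gives $U$ the weight $\frac23-2a$, $\frac13$, $\frac13+a$ or $3a$, according as $U$ contains neither of $k,k+1$, only $k$, only $k+1$, or both. For $\frac1{12}<a<\frac16$ all four weights are below $\frac12$, so sets of size at most two vanish and their complements become $[c]$. For $a>\frac16$ every two-element set rotates. For $a<\frac1{12}$, the set $\{k,k+1\}$ moves to $\{k+2,k+3\}$.

For persistence, write
$$(M\zeta)_k=(2a-\tfrac13)\zeta_k+(3a-\tfrac13)\zeta_{k+1}+(\tfrac13-a)\Sigma,\qquad\Sigma=\textstyle\sum_t\zeta_t.$$
If $a<\frac5{18}$, the vector $(1,-1,0,0,0)$ violates persistence. Let $a>\frac5{18}$, and suppose that $\zeta\ne0$ and $|M\zeta|_\infty\le\frac12$. Summing the coordinates gives $|\Sigma|\le2$. Since five is odd, some $k$ has $|\zeta_{k+1}|=|\zeta|_\infty$ and $\zeta_k\ne-\zeta_{k+1}$. If $|\zeta|_\infty\ge2$, then $|(M\zeta)_k|\ge6a-1>\frac12$. If $|\zeta|_\infty=1$, counting signs lets us also require $\zeta_{k+1}\Sigma\ge0$, and then $|(M\zeta)_k|\ge3a-\frac13>\frac12$. Both cases are contradictory.

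## 6. Conclusion and Future Work

A rounded graph convolution continues to compute after its precision is exhausted. On the HSBM it follows an integer recursion on the classes, which can either erase the labels or preserve them exactly at all later depths.

Several limitations remain. The results are asymptotic, the exponent $12$ is not optimized, and we report no experiments. Patterns with rational entries are resonant and are not covered. For generic mixed patterns, Theorem 1 reduces the survival probability to that of the recursion, but gives no closed form. Finally, we round once per layer. Rounding after every addition and multiplication, as ordinary floating-point matrix products do, gives a different dynamics, so our theorems do not contradict the experiments of J. Wang et al. (2024).

## A. Theoretical Proofs

Positive constants $C$ and $\kappa$ depend only on the fixed model parameters, unless stated otherwise, and may change from line to line.

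### A.1 Proof of Proposition 1

Almost every $M$ has distinct eigenvalues. Fix integer polynomials $p_1,\dots,p_c$, not all zero. The pairs $(\nu,[v])\in\mathbb C\times\mathbb{CP}^{c-1}$ with $\sum_kp_k(\nu)v_k=0$ form a variety of dimension $c-1$. For non-constant $v$, the complex matrices with $M\mathbf 1=\mathbf 1$ and $Mv=\nu v$ form an affine space of dimension $c(c-2)$. All these matrices therefore lie in an algebraic set of dimension at most $c(c-1)-1$, which meets the stochastic matrices in a null set. A countable union gives the independence required for genericity, and this implies (a).

For non-constant $\zeta\in\mathbb Z^c$, the rows $m_k$ with $\operatorname{dist}(m_k\cdot\zeta,\mathbb Z)\le\theta$ have measure at most $C\theta$, and those with $m_k\cdot\zeta\in\frac12\mathbb Z$ have measure zero. The sum of $\operatorname{osc}(\zeta)^{-c}$ over the nonzero elements of $\mathbb Z^c/\mathbb Z\mathbf 1$ is finite. Borel–Cantelli gives (b) with $\tau=c$.

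Both special families consist of normal matrices. Let the parameter be transcendental. For (a), it suffices to find an eigenpair of modulus $\rho$ with $\nu$ transcendental and all $v_k$ nonzero and algebraic. In (2), all eigenvalues other than $1$ have modulus $\lambda$. If $S$ is a single cycle, take $v$ to consist of the $c$-th roots of unity. Otherwise take $v$ rational, nowhere zero, constant on cycles and of sum zero. In the cyclic family, the eigenpairs are $v_k=\omega^k$ and $\nu=(2+3\omega)a-(1+\omega)/3$, for the fifth roots of unity $\omega\ne1$.

For (b), call the parameter $t$. Then $m_k\cdot\zeta=(N_1t+N_2)/q$, with $q=c$ or $q=3$ respectively, and integers $N_1,N_2$ satisfying $|N_1|\le C\operatorname{osc}(\zeta)$. If $N_1\ne0$, this number is irrational, and for almost every $t$ its distance from $\mathbb Z$ is at least $\operatorname{dist}(N_1t,\mathbb Z)/q\ge\kappa N_1^{-2}$. If $N_1=0$, it equals the integer $(S\zeta)_k$ in the first family, and is a multiple of $\frac13$ in the second. ∎

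### A.2 Proof of Proposition 2

The map $F$ does not increase the maximum or decrease the minimum, so orbits are eventually periodic. Since there are no ties, $F(\zeta+m\mathbf 1)=F(\zeta)+m\mathbf 1$ for $m\in\mathbb Z$, and $F(\zeta)=m\mathbf 1$ if and only if $|M(\zeta-m\mathbf 1)|_\infty<\frac12$. This proves part 2.

We have $F(\mathbf 1_U)=\mathbf 1_{\operatorname{Maj}(U)}$, which gives one direction of part 1. Conversely, let $(\zeta^l)$ be a periodic orbit of non-constant vectors. Its maximum and minimum do not depend on $l$. Let $U_l$ and $V_l$ be the sets where they are attained. If $k\in U_{l+1}$, row $k$ puts weight less than $\frac12$ outside $U_l$, where all values are smaller by at least one. Hence $U_{l+1}\subseteq\operatorname{Maj}(U_l)$, and likewise $V_{l+1}\subseteq\operatorname{Maj}(V_l)$. As $\operatorname{Maj}$ is monotone and commutes with complementation,
$$\emptyset\ne U_l\subseteq\operatorname{Maj}^l(U_0)\subseteq[c]\setminus V_l\ne[c]\qquad\text{for all }l.$$
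So $M$ is not collapsing. ∎

### A.3 Proof of Theorem 1

For a vector or matrix $z$ with $n$ rows, put $\|z\|=|z|/\sqrt n$. Let $\|z\|_\circ$ be its distance in this norm from the arrays with identical rows, and let $\bar z$ be its array of $c$ class averages. Define
$$(\Pi\zeta)_i=\zeta_{k(i)},\qquad Kz=\Pi M\bar z,\qquad E=P-K,$$
so that $E\mathbf 1=0$. Put
$$\epsilon=D^{-1/2},\qquad R_l=\rho^l/h,\qquad s_l=\epsilon R_l.$$
Then $\rho<R_L\le1$ and $L\le CD^{1/12}$. The exact features are $\Xi^l=P^lX/h$, with rows $\xi_i^l$, and the exact channel is $x^l=\Xi^lw$. The symbols $\mathbb E_w$ and $\mathbb P_w$ refer to $w$ alone.

#### A.3.1 Concentration and Exact Propagation

**Lemma 1.** *With probability $1-o(1)$, the following event $\mathcal G$ holds.*

1. *$|\mathcal C_k|=(1\pm\epsilon)\eta_kn$, $\|X\|\le C$, and $|\bar X-\mu|\le\epsilon$.*
2. *Uniformly, $\deg_i=(1+o(1))\bar D_{k(i)}$, the entries of $E\Pi$ are $o(1)$, and distinct rows of $P$ satisfy $|P_i-P_j|\ge\kappa\epsilon$.*
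3. *$\|Ez\|\le C\epsilon\|z\|_\circ$ for all $z$.*

*Proof.* Part 1 follows from Chebyshev's inequality, since $D\ll n$. Condition on the labels. The number of neighbors of $i$ in a given class, and the number of neighbors of $i$ that are not neighbors of $j$, have means of order $D\gg\log n$. Chernoff and union bounds give part 2.

Theorem 5.2 of Lei & Rinaldo (2015) states that an undirected graph with independent edges of probability at most $D'/n$, where $D'\ge\log n$, satisfies $\|A-\mathbb EA\|_{\rm op}\le C\sqrt{D'}$ with probability at least $1-1/n$. In the directed case we apply it to the bipartite graph with biadjacency matrix $A$. Now
$$E=\operatorname{diag}(\deg)^{-1}(A-\mathbb EA)+\big(\operatorname{diag}(\deg)^{-1}\mathbb EA-K\big).$$
The first term has operator norm at most $C\epsilon$. The second has squared Frobenius norm at most
$$C\epsilon^2+\frac{C}{nD^2}\sum_i(\deg_i-\mathbb E\deg_i)^2\le C\epsilon^2+\frac{C}{D^2}\|A-\mathbb EA\|_{\rm op}^2\le C\epsilon^2.$$
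Together with $E\mathbf 1=0$, this gives part 3. ∎

From now on we work on $\mathcal G$.

**Lemma 2.** *For all $l$ and $z$, $\|P^lz\|_\circ\le C(\rho+C\epsilon)^l\|z\|_\circ$. For $1\le l\le L$,*
$$\|\Xi^l\|_\circ\le CR_l,\qquad\|\Xi^l-\Pi\bar\Xi^l\|\le Cs_l,\qquad\|\Xi^l-\Pi M^l\mu/h\|_\circ\le CLs_l.\tag{3}$$
*Fix $a_0,\dots,a_J\in\mathbb R^c$ with $\sum_ja_j\cdot\mathbf 1\ne0$ or $\sum_j\nu^ja_j\cdot v\ne0$. For large $n$ and $1\le l\le L-J$, with $\kappa$ depending on these vectors,*
$$\Big|\sum_ja_j^T\bar\Xi^{l+j}\Big|\ge\kappa R_l.\tag{4}$$

*Proof.* Diagonalizability gives $\|K^lz\|_\circ\le C\rho^l\|z\|_\circ$, and also $\|K^lz\|\le C\|z\|$. The identity
$$P^l=K^l+\sum_{j<l}K^{l-1-j}EP^j$$
and the discrete Gronwall inequality give the first assertion. Since $L\epsilon\to0$, the first bound in (3) follows. Inserting it into the same identity, and using $|\bar X-\mu|\le\epsilon$, gives the third bound in (3), as well as $\|\Xi^l-\Pi M^l\mu/h\|\le C\epsilon/h$. From $\Xi^l=K\Xi^{l-1}+E\Xi^{l-1}$ we get the second bound in (3), and $\bar\Xi^l=M\bar\Xi^{l-1}+O(s_l)$.

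The vector in (4) is thus $u^T\bar\Xi^l+O(s_l)$, where $u^T=\sum_ja_j^TM^j$. By hypothesis, $u\cdot\mathbf 1\ne0$ or $u\cdot v\ne0$. The rows of $\mu$ are orthogonal and of equal length, so testing against $\mathbf 1$ and $v$ gives
$$|u^TM^l\mu|/h\ge\kappa\max\big(|u\cdot\mathbf 1|/h,\ R_l|u\cdot v|\big).$$
Replacing $M^l\mu/h$ by $\bar\Xi^l$ costs $O(\epsilon/h)$ in general, and $O(Ls_l)=o(R_l)$ when $u\cdot\mathbf 1=0$. ∎

Define the rounding error $r^l=z^l-y^l$, and the accumulated class bias $e^0=0$, $e^{l+1}=M(\bar z^l-\bar x^l)$. With $p^0=0$,
$$z^l-x^l=\sum_{j\le l}P^{l-j}(r^j+p^j),\qquad y^{l+1}-x^{l+1}=\Pi e^{l+1}+E(z^l-x^l)+p^{l+1}.$$
Consequently, for every $l$ and $w$,
$$\|z^l-x^l\|_\circ\le C,\qquad\|y^l-x^l-\Pi e^l\|\le C\epsilon,\qquad|e^{l+1}|_\infty\le|e^l|_\infty+|\bar r^l|_\infty+C\epsilon.\tag{5}$$

Fix a large $T$. Let $l_0$ and $l_1$ be the first layers $l\ge1$ with $s_l\le T$ and $s_l\le1/T$, respectively. Then $l_1-l_0\le C\log T$, and $R_{l_1}\ge\rho\min(1/h,\sqrt D/T)\to\infty$. Below, $o(1)$ terms may depend on $T$, but $C$ does not.

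#### A.3.2 Layers with Large Spread

**Lemma 3.** *$\mathbb E[\mathbf 1_{\mathcal G}|e^{l_0}|_\infty]\le CT^{-1/6}+o(1)$.*

*Proof.* Fix $l<l_0$ and a class $k$. Let $\mathcal D$ be the discrepancy of $(x_i^l)_{i\in\mathcal C_k}$ modulo $1$, that is, the supremum over arcs of the difference between empirical mass and length. It is invariant under translation. By (5), all but a fraction $C\epsilon^{2/3}$ of the $y_i^l$ are within $\epsilon^{2/3}$ of $x_i^l+e_k^l$. Their discrepancy is therefore at most $\mathcal D+C\epsilon^{2/3}$.

The error $r_i^l$ lies between two sawtooth functions of $y_i^l$, one for each tie rule, each of mean zero and bounded variation. The Koksma and Erdős–Turán inequalities (Kuipers & Niederreiter, 1974, Chapter 2) give, for every integer $H\ge1$,
$$|\bar r_k^l|\le C(\mathcal D+\epsilon^{2/3}),\qquad\mathcal D\le\frac CH+C\sum_{m=1}^H\frac1m\Big|\operatorname*{avg}_{i\in\mathcal C_k}\exp(2\pi\mathrm imx_i^l)\Big|.$$
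As $w$ is Gaussian, each exponential average has second moment at most
$$q_l=\operatorname*{avg}_{i,j\in\mathcal C_k}\exp(-|\xi_i^l-\xi_j^l|^2).$$
Taking $H=\lceil q_l^{-1/3}\rceil$ yields $\mathbb E_w\mathcal D\le Cq_l^{1/3}$.

We claim that $\mathbb E[\mathbf 1_{\mathcal G}q_l]\le C\beta_l$, where $\beta_0=h+1/n$ and $\beta_l=s_l^{-1/2}+(L\epsilon)^{2/3}$ for $l\ge1$. The pairs $i=j$ contribute $O(1/n)$. For $l=0$ and $l=1$, given the graph and labels, a coordinate of $\xi_i^l-\xi_j^l$ is Gaussian with standard deviation at least $\kappa/h$ and $\kappa s_1$, respectively. This proves those two cases.

For $l\ge2$, (3) gives
$$\Xi^l=K\Xi^{l-1}+E\Pi M^{l-1}\mu/h+B,\qquad\|B\|\le CL\epsilon s_l.$$
Let $v'$ be a non-constant vector among $\operatorname{Re}v$ and $\operatorname{Im}v$, and put $V=P\Pi v'$. The range of $K$ is constant on classes. Testing against $v$ therefore gives, for $i,j\in\mathcal C_k$,
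$$|\xi_i^l-\xi_j^l|\ge\kappa R_l|V_i-V_j|-|B_i|-|B_j|.$$

For $i\ne j$, condition on the labels and on row $j$ of $A$. Choose a class $t$ with $|v_t'-V_j|\ge\operatorname{osc}(v')/2$, and condition also on all $a_{im}$ with $m\notin\mathcal C_t\setminus\{j\}$. On $\mathcal G$, the inequality $|V_i-V_j|\le\beta_l\epsilon$ implies
$$\Big|\sum_ma_{im}(v'_{k(m)}-V_j)\Big|\le C\beta_l\sqrt D.$$
This confines a binomial variable, whose atoms have mass at most $C\epsilon$, to an interval of length $C\beta_l\sqrt D$. Its probability is at most $C\beta_l$. Moreover, the fraction of nodes with $|B_i|>\kappa\beta_ls_l/4$ is at most $C(L\epsilon/\beta_l)^2\le C\beta_l$. Every remaining pair has $|\xi_i^l-\xi_j^l|\ge\kappa\sqrt{s_l}/2$, so its term in $q_l$ is at most $C\beta_l$. The claim follows.

By Jensen's inequality and (5), the expectation in the lemma is at most
$$C\sum_{l<l_0}(\beta_l^{1/3}+\epsilon^{2/3})\le CT^{-1/6}+CL^{11/9}D^{-1/9}+o(1).$$
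The middle term tends to zero by Assumption 2. ∎

#### A.3.3 Layers with Spread of Order One

**Lemma 4.** *Let $l_0\le l\le l_1$. Let $\Psi(t,\vartheta,w)$ be $1$-periodic in $t$ and in each coordinate of $\vartheta$, with $\int_0^1\Psi\,dt=0$. Then*
$$\mathbb E_w\Psi\big(\bar x_k^l,(\bar x^j)_{l_0\le j<l},w\big)=o(1),$$
*uniformly on $\mathcal G$ and over all $\Psi$ whose supremum and Lipschitz constant obey a fixed bound.*

*Proof.* Fejér means in $(t,\vartheta)$ approximate all such functions uniformly, with a degree depending only on the accuracy, the bound and $T$. Their coefficients $g(w)$ are bounded and Lipschitz, and only frequencies with nonzero $t$-component occur. It therefore suffices to treat a single term $\mathbb E_w[g(w)\exp(2\pi\mathrm i\,\xi\cdot w)]$. Here $\xi=\sum_{j=0}^Ja_j^T\bar\Xi^{l_0+j}$, where $J=l-l_0$, the $a_j$ are fixed integer vectors, and $a_J$ is a nonzero multiple of the $k$-th basis vector. Definition 1(a) gives $\sum_j\nu^ja_j\cdot v\ne0$, so $|\xi|\to\infty$ by (4). Gaussian integration by parts in the direction of $\xi$ bounds the term by $O(1/|\xi|)$. ∎

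**Lemma 5.** *Let $\hat y=\bar x^{l_1}+e^{l_1}$. There is a vector $\hat y^+=\bar x^{l_1}+e^{+,l_1}$ with the following properties.*

1. *Given the data, $e^{+,l_1}$ is a bounded Lipschitz function of $w$ and of $(\bar x^j)_{l_0\le j<l_1}$ modulo $1$, with bounds depending only on $T$ and the fixed parameters.*
2. *With probability at least $1-CT^{-1/24}-o(1)$, both $\hat y$ and $\hat y^+$ have margin at least $T^{-1/24}$, and $\lfloor\hat y\rceil=\lfloor\hat y^+\rceil$.*

*Proof.* Put $\beta=T^{-1/12}$ and $\beta'=\beta/(l_1-l_0+1)$. Replace the jumps of the rounding function by short ramps. This gives nondecreasing Lipschitz functions $\phi^-\le\lfloor\cdot\rceil\le\phi^+$ such that $\psi^\pm(t)=\phi^\pm(t)-t$ is $1$-periodic with mean $\pm\beta'$. Define
$$e^{\pm,l_0}=\pm\beta\mathbf 1,\qquad e^{\pm,l+1}=M\Big(\overline{\phi^\pm(x^l+\Pi e^{\pm,l})}-\bar x^l\Big).$$
Equivalently, $e^{\pm,l+1}=M(e^{\pm,l}+u^{\pm,l})$, where
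$$u_k^{\pm,l}=\operatorname*{avg}_{i\in\mathcal C_k}\psi^\pm\big(\bar x_k^l+(\xi_i^l-\bar\Xi_k^l)\cdot w+e_k^{\pm,l}\big).$$
By (3), $\|\Xi^l-\Pi\bar\Xi^l\|\le CT$ on these layers. Induction then gives property 1 for both signs and at each layer $l\le l_1$. Lemma 4 yields $\mathbb E_wu_k^{\pm,l}=\pm\beta'+o(1)$, and hence
$$\mathbb E_w\big(e_k^{+,l_1}-e_k^{-,l_1}\big)\le4\beta+o(1).$$

By monotonicity, $e^{-,l}\le e^{+,l}$ entrywise for every $w$. By Lemma 3, $|e^{l_0}|_\infty\le\beta$ outside an event of probability $C\beta+o(1)$. In that case, monotonicity, the Lipschitz property and (5) give by induction
$$e^{-,l}-o(1)\le e^l\le e^{+,l}+o(1)\qquad(l_0\le l\le l_1).$$
Markov's inequality now shows that $|\hat y-\hat y^+|_\infty\le2\sqrt\beta$ outside an event of probability $C\sqrt\beta+o(1)$. Finally, apply Lemma 4 to a periodic Lipschitz bump around $\frac12$, minus its mean, evaluated at $\hat y_k^+$. This gives $\mathbb P_w(\operatorname{mar}(\hat y^+)<3\sqrt\beta)\le C\sqrt\beta+o(1)$, and property 2 follows. ∎

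#### A.3.4 Layers with Small Spread

We use the following elementary fact. If $\operatorname{mar}(a)\ge\theta>0$, then for every real $t$,
$$|\lfloor a+t\rceil-\lfloor a\rceil|\le(1+1/\theta)|t|.\tag{6}$$
Indeed, the left side vanishes for $|t|<\theta$ and is always at most $|t|+1$.

**Lemma 6.** *Fix $C_0$. For $1\le l\le L$ and $\theta>0$, with $C$ depending on $C_0$,*
$$\mathbb P_w\big(\exists\zeta\in\mathbb Z^c:\operatorname{osc}(\zeta-\bar x^l)\le C_0,\ \operatorname{mar}(M\zeta)\le\theta\big)\le C\theta^{1/(2\tau)}.$$

*Proof.* We may assume that $\theta$ is small. Fix $k$, and call $\zeta$ *tied* if $\operatorname{mar}(m_k\cdot\zeta)\le\theta$. Put
$$\Lambda=\{\zeta\in\mathbb Z^c:m_k\cdot\zeta\in\mathbb Z\},\qquad Q=\big(\kappa_0/(2\theta)\big)^{1/\tau}.$$
By Definition 1(b), two tied vectors satisfy either $\zeta-\zeta'\in\Lambda$ or $\operatorname{osc}(\zeta-\zeta')\ge Q$. If $\zeta$ is tied, then so is $-\zeta$, and $2\zeta\notin\Lambda$. Hence $\operatorname{osc}(\zeta)\ge Q/2$. Since $\mathbb E_w\operatorname{osc}(\bar x^l)\le CR_l$, the probability of being near a tied vector is at most $CR_l/Q$.

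For a second bound, note that $m_k$ agrees on $\Lambda$ with a rational linear form $a$. If $v$ lay in the complex span of $\Lambda$, we would have $\nu v_k=a\cdot v$, contrary to Definition 1(a). So there is a real $u\perp\Lambda$ with $u\cdot v\ne0$. In particular $u\perp\mathbf 1$, and $|u^T\bar\Xi^l|\ge\kappa R_l$ by (4).

Let $t$ be the coordinate of $w$ along $u^T\bar\Xi^l$, and condition on the orthogonal component. Suppose that the values $t,t'$ bring $\bar x^l$ near tied vectors $\zeta,\zeta'$. If $\zeta-\zeta'\in\Lambda$, applying $u$ gives $|t-t'|\le C/R_l$. Otherwise (3) gives $|t-t'|\ge\kappa Q/R_l$. The set of such $t$ therefore has length at most $C/R_l$ in every interval of length $\kappa Q/(2R_l)$. Its Gaussian measure is at most $C/R_l+C/Q$.

Use the first bound if $R_l\le\sqrt Q$ and the second otherwise, and sum over $k$. ∎

The next lemma is a multilevel version of the expansion argument for majority dynamics (Mossel et al., 2014).

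**Lemma 7.** *If $\zeta\in\mathbb Z^c$, $\operatorname{osc}(\zeta)=O(1)$ and $\|z^l-\Pi\zeta\|=o(1)$, then for large $n$ we have $z^{l+j}=\Pi F^j(\zeta)$ for all $j\ge2\log n/\log D$.*

*Proof.* Modulo constants, all the vectors $F^j(\zeta)$ lie in a fixed finite set. Hence $\operatorname{mar}(MF^j(\zeta))\ge\theta$ for a fixed $\theta>0$. With $g=z^l-\Pi\zeta$,
$$y^{l+1}=\Pi M\zeta+\big(E\Pi\zeta+Kg+p^{l+1}\big)+Eg.$$
Every entry of the bracket is $o(1)$, by Lemma 1 and $|Kg|_\infty\le C\|g\|$. By (6),
$$\|z^{l+1}-\Pi F(\zeta)\|\le(1+2/\theta)C\epsilon\|g\|\le D^{-1/3}\|g\|.$$
This step can be repeated indefinitely with the same constants. After $2\log n/\log D$ steps the norm is below $n^{-1/2}$, and an integer vector of such norm is zero. ∎

#### A.3.5 Proof of Part One of Theorem 1

Fix $W\ge1$, and take $T$ large in terms of $W$. Put
$$\zeta^{l_1}=\lfloor\hat y\rceil,\qquad\zeta^{l+1}=F(\zeta^l),\qquad g^l=z^l-\Pi\zeta^l.$$
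By (5), there is a constant $C_0$ such that $\|g^l\|\le1$ implies
$$\operatorname{osc}(\zeta^l-\bar x^l)\le C_0.\tag{7}$$
Assume that $|w|\le W$, that the event in Lemma 5 holds, and that the event in Lemma 6 fails for every $l_1\le l\le L$ with $\theta=s_l^{1/4}$. The $s_l$ decrease geometrically, so the excluded probability is at most
$$\mathbb P(|w|>W)+CT^{-1/24}+CT^{-1/(8\tau)}+o(1).\tag{8}$$

We show that $\|g^l\|\le s_l^{1/2}$ for $l_1\le l\le L$. Note that $\rho\epsilon\le s_l\le1/T$ on this range. By (3) and (5), $\|y^{l_1}-\Pi\hat y\|\le CWs_{l_1}$, while $\operatorname{mar}(\hat y)\ge s_{l_1}^{1/4}$. So (6) gives $\|g^{l_1}\|\le CWs_{l_1}^{3/4}\le s_{l_1}^{1/2}$.

If the bound holds at $l<L$, then (7) holds, and hence $\operatorname{mar}(M\zeta^l)>s_l^{1/4}$. Write
$$y^{l+1}=\Pi M\zeta^l+Kg^l+(Ez^l+p^{l+1}).$$
We have $|Kg^l|_\infty\le Cs_l^{1/2}\le\frac12s_l^{1/4}$, and $\|Ez^l+p^{l+1}\|\le C\epsilon(WR_l+1)\le CWs_l$. By (6), $\|g^{l+1}\|\le CWs_l^{3/4}\le s_{l+1}^{1/2}$, which completes the induction.

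At layer $L$, we have $\operatorname{osc}(\zeta^L)\le CW$ and $\|g^L\|\le\epsilon^{1/2}$. Lemma 7 gives $z^l=\Pi\zeta^l$ for all $l\ge L_*$.

Choose $k,t$ with $v_k\ne v_t$. By (4), the Gaussian variable $\bar x_k^{l_1}-\bar x_t^{l_1}$ has variance tending to infinity. So (7) shows that $\zeta^{l_1}$ is non-constant outside a further event of probability $o(1)$. Let $n$, then $T$, then $W$ tend to infinity in (8). ∎

#### A.3.6 Proof of Part Two of Theorem 1

Put $\zeta_*^l=F^l(\lfloor\mu w/h\rceil)$. Summing the rounding errors, whose oscillations decay geometrically, gives $\operatorname{osc}(\zeta_*^l-M^l\mu w/h)\le C$.

Let $l_2$ be the first layer with $R_l\le\min(D^{1/4},h^{-1/2})$. For large $n$ we have $l_2\ge l_1$. Also $R_{l_2}\to\infty$, $L-l_2\to\infty$ and $Ls_{l_2}\to0$. Put
$$\tilde x=\bar x^{l_2}-\bar x_1^{l_2}\mathbf 1,\qquad\alpha^j=F^j(\lfloor\tilde x\rceil).$$
On the event of A.3.5, (3) and (7) show that both $\zeta^{l_2}-\alpha^0$ and $\zeta_*^{l_2}-\alpha^0$ lie in a fixed finite set modulo constants. It therefore suffices to prove the following for each fixed $f^0\in\mathbb Z^c$: the vector
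$$f^J=F^J(\alpha^0+f^0)-\alpha^J$$
is constant with probability tending to one, as first $n$ and then $J$ tend to infinity.

Consider the blocks $(\tilde x_2,\dots,\tilde x_c),M\tilde x,\dots,M^J\tilde x$ modulo $1$. A nontrivial character is given by integer vectors $a_0,\dots,a_J$, not all zero, with $a_{0,1}=0$. Its phase is $u\cdot\bar x^{l_2}$, for a vector $u$ satisfying
$$u\cdot v=\sum_j\nu^ja_j\cdot v-v_1\sum_ja_j\cdot\mathbf 1.$$
This is nonzero by genericity. By (4), the expectation $\exp(-2\pi^2|u^T\bar\Xi^{l_2}|^2)$ of the character tends to zero. The blocks are therefore asymptotically independent and uniform.

The vector $M\alpha^{j-1}-M^j\tilde x$ is a linear combination of earlier rounding errors. By induction, it is an almost everywhere continuous function of the earlier blocks. Hence the vectors $M\alpha^{j-1}$, $1\le j\le J$, also converge modulo $1$ to independent uniform vectors $U^j$. Thus $(f^j)_{j\le J}$ converges in law to the Markov chain
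$$f^j=\lfloor U^j+Mf^{j-1}\rceil-\lfloor U^j\rceil.$$
This chain rounds each coordinate of $Mf^{j-1}$ up or down independently, choosing the floor with positive probability. It stays in a finite set, and its oscillation never increases. If $f^{j-1}$ is non-constant, positivity of $M$ puts every coordinate of $Mf^{j-1}$ strictly below $\max_kf_k^{j-1}$. Rounding all coordinates down then reduces the oscillation. So the chain is almost surely absorbed at a constant vector. ∎

### A.4 Proof of Theorem 2

The dichotomy and parts 1 and 2 follow from Theorem 1 and Proposition 2.

For part 3, choose $U$ whose majority orbit avoids $\emptyset$ and $[c]$, and take $w=h\mu^T\mathbf 1_U/|\mu_1|^2$. Then $y^0$ equals $\Pi\mathbf 1_U$ plus independent centered Gaussians of fixed variance. By symmetry and the law of large numbers, $\bar z^0=\mathbf 1_U+o(1)$ and $\|z^0\|\le C$ with probability $1-o(1)$. Lemma 1 gives $\|y^1-\Pi M\mathbf 1_U\|=o(1)$, and (6) gives $\|z^1-\Pi F(\mathbf 1_U)\|=o(1)$. Now apply Lemma 7. ∎

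### A.5 Proof of Theorem 3

We take $\lambda$ transcendental and $M$ non-resonant, as Proposition 1 allows. Here $\rho=\lambda$.

**Part 1.** Suppose that $F(\zeta)$ is constant. Then $\lambda\operatorname{osc}(\zeta)=\operatorname{osc}(M\zeta)<1$, so $\zeta$ is a constant plus an indicator $\mathbf 1_U$. If $U\ne\emptyset,[c]$, the vector $M\mathbf 1_U$ takes the two values $(1-\lambda)|U|/c<\frac12$ and $\lambda+(1-\lambda)|U|/c>\frac12$, which round differently. Thus $M$ is persistent.

By (3) and (7),
$$\operatorname{osc}\big(S^{-l_1}\zeta^{l_1}-R_{l_1}\mu w\big)=o(R_{l_1}).$$
Outside an event of probability at most (8), the coordinates of $S^{-l_1}\zeta^{l_1}$ are therefore ordered as those of $\mu w$. The map $S^{-1}F$ applies one nondecreasing function to all coordinates of its argument, and $F$ commutes with $S$. So $S^{-l}\zeta^l$ keeps this order weakly. It is never constant, so its coordinates at the argmax and the argmin of $\mu w$ always differ.

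The coordinates of $\mu w$ are independent and identically distributed. This extreme pair is therefore uniform among the $\binom c2$ pairs, independently across channels. If every pair is extreme in some channel, all classes are distinguished at every layer $l\ge L_*$. A union bound over the pairs finishes the proof.

**Part 2.** For $c=2$, the coordinates of $M\zeta$ have the integer sum $\zeta_1+\zeta_2$ and are not in $\mathbb Z+\frac12$. Their rounding errors cancel, so $F$ preserves the sum. An odd sum excludes collapse. If the sum is even, write $\zeta=(m+g,m-g)$. Then $F$ replaces $g$ by $\pm\lfloor\lambda g\rceil$, which is smaller in absolute value unless $g=0$. So the channel survives exactly when $\zeta_1^{l_1}+\zeta_2^{l_1}$ is odd.

Let $\chi:\mathbb R\to[-1,1]$ be Lipschitz, with $\chi(t+1)=-\chi(t)$, and equal to $(-1)^{\lfloor t\rceil}$ when $\operatorname{mar}(t)\ge T^{-1/24}$. On the event in Lemma 5,
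$$(-1)^{\zeta_1^{l_1}+\zeta_2^{l_1}}=Y,\qquad\text{where }Y=\chi(\hat y_1^+)\chi(\hat y_2^+).$$
Expand $Y$ as in Lemma 4, using period $2$ in the last block. Its frequencies have $a_j\in\mathbb Z^2$ for $j<J$ and $a_J\in(\mathbb Z+\frac12)^2$. Here $v=(1,-1)$ and $\nu=\pm\lambda$. If $\sum_j\nu^ja_j\cdot v=0$, transcendence forces $a_{j,1}=a_{j,2}$ for all $j$, and then $\sum_ja_j\cdot\mathbf 1$ is odd. So (4) applies to every frequency, and $\mathbb E_wY=o(1)$.

Given the data, the variables $Y$ of the $N$ channels are independent, so $\mathbb E_w\prod(1+Y)/2=2^{-N}+o(1)$. Outside an event of probability at most $N$ times (8), this product is the indicator that all channels collapse. Let $n$, $T$ and $W$ tend to infinity as before.

**Part 3.** If $|U|\le(c-1)/2$, every row gives $U$ weight at most $\lambda+(1-\lambda)\frac{c-1}{2c}<\frac12$, so $\operatorname{Maj}(U)=\emptyset$. By complementation, every larger set is mapped to $[c]$. The pattern is collapsing, and Theorem 2 applies. ∎
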